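\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\myparagraph[1]{\medskip\noindent{\it #1.}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Grid{\mathbb{G}}
\def\Class{\mathcal{D}}
\def\Ext{\mathcal{E}}
\def\pa{\mathrm{pa}}
\def\ee{\mathrm{e}}

\title{On Learning Strictly Positive Directed Graphical Models:\\ Three Parents Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the guarantees known for learning sparse undirected graphical models with bounded parameters extend to directed models. We consider fully observed Bayesian networks over a constant alphabet in which every node is a multiclass logistic function of at most three parents, with parameters bounded by an absolute constant. All conditional probabilities are then bounded away from zero by a constant. Our main result is that these models cannot be learned in polynomial time, unless worst-case lattice problems can be approximated within polynomial factors. The learner receives exact samples, may output any sampling circuit, and only has to reach total variation distance $0.99$. The same holds for binary networks of constant in-degree with conditional probabilities bounded away from $0$ and $1$. The proof rests on a general method for hiding the topological order of a strictly positive network. We also show that the method cannot work exactly with two parents: in the large-sample limit, a greedy algorithm learns every positive network of in-degree two, with no faithfulness assumption.
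\end{abstract}

\section{Introduction}

A Bayesian network describes a distribution on $p$ discrete variables by a directed acyclic graph (DAG), together with the conditional law of each variable given its parents. We study the task of learning such a distribution from independent samples when the graph is sparse and unknown. Polynomially many samples suffice~\cite{BCD20}, so the issue is running time.

\myparagraph{Existing approaches: Neighborhood Estimation, Score-Based Search}
Jalali, Johnson and Ravikumar~\cite{JJR11} asked whether procedures as cheap as greedy structure search can have strong statistical guarantees. For undirected pairwise models they gave a positive answer under restricted strong convexity, by solving one sparse logistic regression per node. Later work showed that bounded degree and bounded parameters are the only assumptions needed~\cite{Bresler15,VMLC16,KM17,HKM17}.

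For directed models the question has remained open. In-degree one is solved by the Chow--Liu algorithm~\cite{CL68}. The guarantees for constraint-based methods~\cite{SGS00} and greedy equivalence search~\cite{Chickering02} assume faithfulness. Efficient learners exist when a tree or chordal skeleton is given~\cite{CYBC23,BGJSV24}. For positive networks of bounded in-degree and out-degree, Abbeel, Koller and Ng~\cite{AKN06} learn a factor graph, which does not come with a way to sample.

\myparagraph{Existing Lower Bounds; Positivity}
Maximizing a score over sparse DAGs is NP-hard~\cite{Chickering96,Dasgupta99}, even in the large-sample limit~\cite{CHM04}. So is finding a network with few parameters when one is promised to exist~\cite{BCGM24}. These results restrict the form of the output. Lower bounds that allow any sampler as output are known for circuits with hidden wires~\cite{KMRRSS94}, for satisfying assignments~\cite{DDS15}, and for Ising models~\cite{RV26}. The last two embed the verifier of a signature scheme in the model. A fully observed Bayesian network is itself a sampler, so it would have to embed the \emph{signer}, with every intermediate value on display. Since the conditional tables are easy to estimate once the graph is known, the only available secret is the order of the variables.

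Positivity, the assumption behind all the undirected results above, works against such a secret. A deterministic variable can have two different exact explanations, and the data need not show which one produced it. In a positive distribution Markov blankets are unique, and every local configuration occurs with constant probability. Adding noise to a circuit typically reveals its direction, because errors travel downstream. \emph{Question:} Do bounded in-degree and bounded parameters make directed models efficiently learnable?

\myparagraph{Our Contributions}
We show that they do not, under the standard worst-case assumption of lattice cryptography. Theorem~\ref{thm:main} rules out every polynomial-time learner for the directed counterpart of the pairwise model of~\cite{JJR11}, with in-degree three and with alphabet size and parameters bounded by absolute constants. Given a topological order, learning these networks amounts to $p$ logistic regressions with three relevant variables each. Without it, no efficient learner can produce even a rough sampler.

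In the first part (Theorem~\ref{thm:general}) we start from a positive factor graph and a public pool of local identities. If some secret subsequence of the identities reduces the factor graph to nothing, then a single public function approximates a positive network of in-degree three. The subsequence determines only the order. In the second part we build a factor graph whose samples contain lattice signatures, and whose secret reduction is an exact cover encoding the signing key. The key step is to obtain a \emph{continuous} rotation symmetry from a constant alphabet, by using positive trigonometric polynomials as conditional laws. This lets the network shift a large integer, stored in many noisy variables, without revealing that it did so.

Finally, Theorem~\ref{thm:two} shows that with two parents greedy elimination never makes a wrong choice. This is a large-sample result. We do not prove a uniform finite-sample guarantee for in-degree two.

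The underlying signature scheme is assembled from known ideas: tag-indexed matrices~\cite{CHKP10}, gadget trapdoors~\cite{MP12}, masking by a wide perturbation~\cite{LW15}, and approximate preimages~\cite{CGM19}. Storing a value in a noisy tree goes back to Kesten and Stigum~\cite{KS66}, and inserting a matrix and its inverse on an edge is a holographic transformation~\cite{Valiant08}.

\section{Review, Setup and Notation}

\subsection{Directed Pairwise Models}
A Bayesian network is a distribution $P(x)=\prod_v P(x_v\mid x_{\pa(v)})$, where $\pa(v)$ is the parent set of $v$ in a DAG. It is \emph{$\gamma$-positive} if all these conditional probabilities are at least $\gamma$. Let $\Class(d,m,\beta)$ be the class of networks with in-degree at most $d$, known alphabets whose sizes are powers of two not exceeding $m$, and
\begin{equation}\label{eq:logistic}
P(x_v\mid x_{\pa(v)})\;\propto\;\exp\Big\{\theta_v(x_v)+\sum_{u\in\pa(v)}\theta_{vu}(x_v,x_u)\Big\},\qquad |\theta_v|,|\theta_{vu}|\le\beta .
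\end{equation}
They are $\gamma$-positive with $\gamma=e^{-2(d+1)\beta}/m$. For positive functions we write $F\approx_\eta F'$ if $e^{-\eta}\le F/F'\le e^{\eta}$ everywhere.

\subsection{The Learning Task}
A class is \emph{weakly learnable} if there are constants $a_0,\epsilon>0$ and a randomized algorithm with the following property. Given samples from any $p$-variable member $P$ of the class, it runs in time $p^{a_0}$. With probability at least $\epsilon$ it outputs a circuit whose output on uniform bits is within total variation distance $1-\epsilon$ of $P$. This is a weak form of learning with a generator~\cite{KMRRSS94}. It covers learners that output denser networks, latent variable networks or autoregressive models.

\subsection{Two Known Results}
\myparagraph{Short integer solutions {\rm\cite[Proposition~5.7]{GPV08}, building on \cite{Ajtai96,MR07}}}
Let $D'$, $b$ and a prime $Q\ge b\cdot\omega(\sqrt{n\log n})$ be polynomially bounded in $n$. Suppose a polynomial-time algorithm, given a uniform matrix in $\Z_Q^{n\times D'}$, finds with inverse polynomial probability a nonzero integer vector of Euclidean norm at most $b$ in its kernel modulo $Q$. Then the shortest independent vectors problem (SIVP) can be approximated within $b\cdot\widetilde O(\sqrt n)$ on all $n$-dimensional lattices in randomized polynomial time.

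\myparagraph{Noisy circuits {\rm\cite{vN56,Pippenger85}}}
There is a constant $\gamma_0>0$ such that every Boolean circuit can be converted, in polynomial time, into a circuit of constant fan-in with the following property. When each gate errs independently with probability $\gamma_0$, the output is correct with probability at least $0.9$ on every input.

\section{Hiding the Order in General Factor Graphs}

A \emph{factor graph} is a set of variables together with a set of labelled positive functions of them, called factors. We identify it with the product $W$ of its factors. All alphabet sizes are powers of two.

A \emph{rewrite} consumes some variables and factors, and produces new variables and factors. The remaining variables in these factors are its \emph{terminals}. It is \emph{$\eta$-accurate} if, as functions of the terminals,
\[
\sum_{\text{consumed variables}}\ \prod_{\text{consumed }F}F\;\approx_\eta\sum_{\text{produced variables}}\ \prod_{\text{produced }F}F .
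\]
A side with no variables and no factors equals $1$. The rewrite \emph{applies} to a factor graph that contains its terminals and all that it consumes, provided the consumed variables occur in no other factor. A rewrite or a factor is \emph{$C$-bounded} if it involves at most $C$ variables and factors, with alphabets of size at most $C$ and values in $[1/C,C]$.

A \emph{reduction} of $W$ is a sequence of rewrites that apply in turn and leave the empty factor graph. A \emph{pool} for $W$ is a list of rewrites, each of which uses only objects that belong to $W$ or were produced earlier in the list. Distinct rewrites produce distinct objects, but they may compete to consume the same object.

\begin{theorem}[Hidden Order]\label{thm:general}
For every $C$ there are constants $m,\beta,C'$ such that the following holds. Let all factors of $W(x)$ and all rewrites be $C$-bounded, and let all rewrites be $\eta$-accurate with $\eta\le1$.
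\begin{itemize}
\item[(a)] {\bf Sampling:} A reduction of length $N$ yields a polynomial-time sampler whose law is $\approx_{N\eta}W$.
\item[(b)] {\bf Hiding:} From $W$ and a pool of $N$ rewrites one can construct in polynomial time an efficiently samplable conditional law $\Ext(y\mid x)$ with the following property. If some rewrites from the pool form a reduction of $W$, then there is $P\in\Class(3,m,\beta)$ on at most $C'N$ variables with $P(x,y)\approx_{C'N\eta}W(x)\Ext(y\mid x)$.
\end{itemize}
\end{theorem}

The point of (b) is that $\Ext$ is constructed without knowing the reduction.

\begin{proof}
(a) Undo the rewrites in reverse order. To undo one, discard the variables it produced, and draw the variables it consumed with probability proportional to the product of the consumed factors. Each step changes the ratio between the current law and the current factor graph by a factor within $e^{\pm\eta}$.

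(b) The proof rests on Lemma~\ref{lem:three} below. Let $U$ be the symmetric channel that replaces a symbol by a uniform one with a small constant probability, and let it act on tuples coordinatewise. As this probability tends to zero, $U^{-1}$ tends to the identity. We can therefore fix it so that $U^{-1}F\ge 1/(2C)$ for every $C$-bounded factor $F$.

Give each factor $F$, whether in $W$ or produced in the pool, a new variable $y_F$ that ranges over tuples of its arguments. Put
\[
F^\star(x,y_F)=U(x,y_F)\,(U^{-1}F)(y_F).
\]
Then $\sum_{y_F}F^\star=F$, and $F^\star$ is a product of positive unary and pairwise functions that all involve $y_F$.

For a rewrite, let $\Phi$ and $\Phi'$ be the products of $F^\star$ over its consumed and its produced factors. These are pairwise networks on the terminals, and their values agree up to $e^{\pm\eta}$. Lemma~\ref{lem:three} supplies a forward kernel $K$ and a backward kernel $K^*$, with auxiliary variables private to this rewrite, such that $\Phi K\approx_{O(\eta)}\Phi'K^*$. Define
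\[
\Ext=\prod_{F\in W}\frac{F^\star}{F}\ \prod_{\text{all rewrites}}K .
\]
This is a conditional law given $x$: first draw the $y_F$ for $F\in W$, and then run the forward kernels in the order of the pool.

Now take a reduction $W=W_0,W_1,\dots,W_k=1$. Let $W_j^\star$ be the product of $F^\star$ over the factors of $W_j$. Then $W_{j-1}^\star K_j\approx_{O(\eta)}W_j^\star K_j^*$, and hence
\[
W\Ext\;\approx_{O(N\eta)}\;P:=\prod_{j=1}^kK_j^*\prod_{\text{unused rewrites}}K .
\]
Run $K_k^*,\dots,K_1^*$ in this order. The kernel $K_j^*$ conditions only on variables of $W_j^\star$, which have already been drawn. It draws its auxiliary variables and the missing variables of $W_{j-1}^\star$. Then run the unused forward kernels in the order of the pool. Every variable is drawn exactly once, by a conditional law of the form~\eqref{eq:logistic} with at most three parents. So $P\in\Class(3,m,\beta)$.
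\end{proof}

\subsection{Lemma for Theorem~\ref{thm:general}}
A \emph{pairwise network} $\Phi(b,h)$ with terminals $b$ and hidden variables $h$ is a product of positive unary and pairwise functions, each involving a hidden variable. Its \emph{value} is $\sum_h\Phi(b,h)$. The following lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}[Three Neighbors Suffice]\label{lem:three}
Let $\Phi(b,h)$ and $\Phi'(b,h')$ be pairwise networks whose sizes, alphabets, entries and reciprocal entries are bounded by a constant. Suppose their values agree up to $e^{\pm\eta}$, with $\eta\le 1$. Then one can construct auxiliary variables $y$ and conditional laws $K(y,h'\mid b,h)$ and $K^*(y,h\mid b,h')$ such that $\Phi K\approx_{O(\eta)}\Phi'K^*$. Both draw one variable at a time, by a law of the form~\eqref{eq:logistic} with at most three parents. The number of auxiliary variables, their alphabets and all parameters are bounded in terms of the constant alone.
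\end{lemma}

\section{Hardness for Directed Pairwise Models}

\begin{theorem}[Hardness Under Positivity]\label{thm:main}
There are absolute constants $m,\beta,d$ and $\gamma>0$ such that the following holds. If either of the classes
\begin{itemize}
\item[(a)] {\bf Three Logistic Parents:} $\Class(3,m,\beta)$,
\item[(b)] {\bf Binary Variables:} $\gamma$-positive binary networks of in-degree at most $d$,
\end{itemize}
is weakly learnable, then SIVP can be approximated within a polynomial factor on all lattices in randomized polynomial time.
\end{theorem}

We describe the construction, list its properties, and then prove the theorem. The lemmas are proved in Appendix~\ref{app:B}.

\subsection{The Construction}
Let $n$ be the lattice dimension, assumed large. The integers $\ell,L=\Theta(\log n)$ are chosen later. Put
\[
q=2^L,\quad S=4n^6,\quad Q\in[n^{10}q,\,2n^{10}q]\text{ prime},\quad g=\lceil 4Q/S\rceil,\quad D_0=n(\lceil\log_2Q\rceil+3).
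\]

\myparagraph{Keys and signatures}
A \emph{key} consists of a vector $u\in\Z_Q^n$ and matrices $B_0$ and $B_{a,b}$ in $\Z_Q^{n\times D_0}$, for $a\in[\ell]$ and $b\in\{0,1\}$. Their concatenation $B$ has $D\le n^2$ columns. A \emph{trapdoor} for one of these matrices $B'$ is a $0/1$ matrix $Z$ with $B'Z\equiv gI\pmod Q$. A \emph{signature} of a tag $t\in\{0,1\}^\ell$ is a pair of integer vectors $(x,x')$ such that
\[
Bx+x'\equiv u \pmod Q,\qquad \|(x,x',1)\|_2\le Q/n,
\]
and $x$ vanishes on the columns of every $B_{a,b}$ with $b\ne t_a$.

\myparagraph{Covers}
We turn trapdoors into exact covers.

\begin{lemma}[Encoding]\label{lem:encode}
Given $B$ and $v\in\Z_Q^n$, one can compute in polynomial time a $0/1$ matrix $A_v$ and a matrix $\Lambda_v$ such that $\Lambda_vA_v\equiv[B\mid0]$ and $\Lambda_v\mathbf 1\equiv v\pmod Q$. Every row of $A_v$ has one to three ones, and every column has at most three. Every $0/1$ solution of $Bw\equiv v$ extends efficiently to a $0/1$ solution of $A_v\tilde w=\mathbf 1$.
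\end{lemma}

Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors. Let $A$ be block diagonal, with one block $A_{g\mathbf e_k}$ for each $(k,s)\in[n]\times[S]$. Write $i\in j$ if $A_{ji}=1$. Block $(k,s)$ has a \emph{challenge bit} $c_{k,s}$, also written $c(i)$ or $c(j)$ for its columns $i$ and rows $j$. For a vector $z$ indexed by the columns of $A$, let $\Pi z\in\Z^D$ be the sum over all blocks of their first $D$ coordinates. Concatenating the matrices $\Lambda_v$ gives $\Lambda$ such that, for all $z$ and $c$,
\begin{equation}\label{eq:lambda}
B\,\Pi z\equiv\Lambda r+g\sum_{k,s}c_{k,s}\mathbf e_k\pmod Q,\qquad\text{where }r_j=(Az)_j-c(j).
\end{equation}

A column of $A$ is \emph{lockable} if it is among the first $D$ columns of its block and corresponds to a column of some $B_{a,b}$. It is then \emph{locked} by $t$ if $t_a\ne b$. A \emph{cover for $t$} is a set of unlocked columns that meets every row exactly once. By Lemma~\ref{lem:encode}, a trapdoor for any $B_{a,t_a}$ gives a cover for $t$. A trapdoor for $B_0$ gives a \emph{master cover}, meaning one with no lockable column.

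\myparagraph{Spins}
Angles are taken modulo $1$. Write $\|x\|$ for the distance from $x$ to $\Z$, and $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$. Let
\[
\phi(x)=\frac1{400}+\frac{399}{400}\sum_{|j|\le400}\Big(1-\frac{|j|}{401}\Big)\ee(jx).
\]
The sum is a Fej\'er kernel, so $1/400\le\phi\le401$. The mean of $\phi$ is $1$, and its first Fourier coefficient is $\lambda=399/401>2^{-1/100}$. Let $\mu=4096$, let $\Grid$ be the multiples of $1/\mu$ modulo $1$, and let $f=\phi/\mu$. Every trigonometric polynomial $H$ of degree less than $\mu$ satisfies
\begin{equation}\label{eq:quad}
\sum_{\sigma\in\Grid}H(\sigma+\alpha)=\mu\int_0^1H\qquad\text{for all real }\alpha .
\end{equation}
In particular, for every real $x$ the function $f(\sigma-x)$ is a probability law on $\Grid$, with $\E\,\ee(\sigma)=\lambda\,\ee(x)$. Put $\alpha_l=2^l/q$.

\myparagraph{The factor graph}
The factor graph $W$ depends only on the key. Each variable has its own factor, which is a conditional law for that variable. The dependencies are cyclic, however: readings depend on challenges, and challenges depend on readings.

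\begin{enumerate}
\item \emph{Tag.} Each bit $t_a$ has the factor $1/2$.

\item \emph{Trees.} For each column $i$ and each level $0\le l<L$ there is a complete binary tree of depth $3h$ whose nodes are \emph{spins} in $\Grid$. The root has the factor $1/\mu$, and every other spin has $f(\sigma_{\rm child}-\sigma_{\rm parent})$. Let $M=2^h$. Label the leaves by $(s_1,s_2,s_3)\in[M]^3$, where $s_1$ names the ancestor at depth $h$. Let $Y_{i,l}$ be the average of $\ee(\sigma)$ at depth $h$. Its angle is the \emph{phase} $\psi_{i,l}$ of the tree.

\item \emph{Probes.} A probe has a \emph{target}, which is a signed sum of at most three phases plus an offset. It has one \emph{reading} $R\in\Grid$ for each $(s_1,s_2,s_3)\in[M]^3$, with factor $f(R-x)$. Here $x$ is the target with its first, second and third phase replaced by the spin at leaf $(s_1,s_2,s_3)$, $(s_2,s_3,s_1)$ and $(s_3,s_1,s_2)$ of the respective tree. For all columns $i$, rows $j$ and $0\le l<L$ the targets are
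\[
\begin{array}{ll}
\text{doubling:}&\psi_{i,l}+\psi_{i,l}-\psi_{i,l+1}\quad(\text{the last term is omitted if }l=L-1),\\[2pt]
\text{row:}&\sum_{i\in j}\psi_{i,l}-c(j)\alpha_l,\\[2pt]
\text{anchor:}&\psi_{i,0},\\[2pt]
\text{lock:}&\psi_{i,l}\quad(\text{only for lockable }i).
\end{array}
\]
The factors of a lock probe also depend on the relevant tag bit. If $i$ is not locked, they equal $1/\mu$ and the probe is \emph{inactive}. We let $h$ be the least multiple of $10$ with $M\ge(nN_0)^{20}$, where $N_0$ is the number of trees and probes.

\item \emph{Gates.} Let $\hat r$ be the integer vector computed from the tag and the readings in Lemma~\ref{lem:decode}. Let $\tau_k$ be the least integer in $[S/4,S/2]$ for which $g\tau_k$ is within $g$ of $(u-\Lambda\hat r)_k$ modulo $Q$. It exists because $gS/4\ge Q$. For each $(k,s)$ there is a separate noisy circuit that computes the indicator of
\[
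\textstyle\sum_{s'<s}c_{k,s'}<(s-1)\tau_k/S
\]
from the tag, the readings and $c_{k,1},\dots,c_{k,s-1}$. Its output gate is $c_{k,s}$. Each gate is a variable whose factor is its noisy truth table.
\end{enumerate}

Informally, the trees of column $i$ store an integer $z_i$ modulo $q$, and the anchor keeps it small. Rotating level $l$ by $\alpha_l$, for all $l$, adds one to $z_i$. Doing so by $c(i)\alpha_l$ along a cover removes the challenges from the row probes, and so breaks the cycle.

\myparagraph{The pool}
The \emph{sweep} of a column $i$ is a sequence of rewrites that starts from $W$ and visits each spin $\sigma$ in the trees of $i$ once. If $\sigma$ has level $l$, the rewrite consumes $\sigma$ and the current factors containing it. It produces a \emph{twin} $\sigma'\in\Grid$, and the same factors with $\sigma'+c(i)\alpha_l$ in place of $\sigma$. The exception is an anchor factor, where $\sigma'$ itself replaces $\sigma$. The argument $c(i)$ is dropped from any factor that does not depend on it.

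A \emph{deletion} consumes a factor and the variable whose conditional law it is, and produces nothing. The pool consists of the sweeps of all columns that are not lockable, followed by one deletion for each factor of $W$ and for each new factor left at the end of one of these sweeps.

All factors and rewrites are $C$-bounded for an absolute constant $C$. Let $N$ be the size the pool would have if lockable columns were included. For large $n$, it is bounded by a fixed power of $n$ that does not depend on the constants in $\ell,L=\Theta(\log n)$.

\subsection{Lemmas for Theorem~\ref{thm:main}}
Let $W_t$ be $W$ with the tag fixed to $t$ and the tag factors removed.

\begin{lemma}[Reductions]\label{lem:reduce}
The rewrites in the pool are $O(1/q)$-accurate, and a master cover selects a reduction of $W$ from the pool. A cover for $t$ efficiently yields a reduction of $W_t$ by at most $N$ rewrites that are $C$-bounded and $O(1/q)$-accurate.
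\end{lemma}

Call a block \emph{good} if two conditions hold. First, $|Y_{i,l}|\ge1/M$ for all its trees. Second, for each of its active probes, the average of $\ee(R)$ has modulus at least $1/M$ and angle within $1/100$ of the target.

\begin{lemma}[Decoding]\label{lem:decode}
There are polynomial-time maps $\hat r$ of the tag and readings, and $\hat z$ of the tag, readings and spins, with the following property. If all blocks are good, then $\|\hat z\|_\infty\le q$, the vector $\hat z$ vanishes on locked columns, and $\hat r_j=(A\hat z)_j-c(j)$ for all $j$.
\end{lemma}

\begin{lemma}[Probes]\label{lem:probe}
Fix the tag, a block, and the value of its challenge bit. Draw the spins and readings of the block from their factors. Then the block fails to be good with probability $O(M^{-1/20})$ times its number of trees and probes.
\end{lemma}

\begin{lemma}[Samples Contain Signatures]\label{lem:valid}
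Suppose a master cover exists and $N/q=o(1)$. Let $x=\Pi\hat z$, and let $x'$ be the residue of $u-Bx$ with entries of least absolute value. The configurations for which $(x,x')$ is not a signature of the tag have total weight $o(1)$ under $W$, uniformly in the key.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $m$ and $\beta$ from Theorem~\ref{thm:general}. Write each variable of a network in $\Class(3,m,\beta)$ in bits and apply the chain rule. The result is a binary network of in-degree at most $d=4\log_2m$ that is $\gamma$-positive with $\gamma=e^{-8\beta}/m$. So (b) follows from (a).

Suppose $\Class(3,m,\beta)$ has a weak learner with constants $a_0,\epsilon$. Fix a power $p$ of $n$ that exceeds $N$ and $C'N$ for large $n$, and pad all networks to $p$ variables with independent fair bits. Put
\[
T=p^{a_0},\qquad \ell=\lceil\log_2(nT)\rceil,\qquad L=\lceil\log_2(npT2^\ell)\rceil .
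\]
Then $Q$ and $2^\ell$ are polynomial in $n$, and $\delta:=N/q\le1/(nT2^\ell)$. The learner is always stopped after $T$ steps. Real numbers are computed to $n$ bits, which changes the probabilities below by a negligible amount.

A \emph{planted} matrix has the form $[\bar B\mid gI-\bar B\bar Z]$, where $\bar B$ is uniform with $D_0-n$ columns and $\bar Z$ is a uniform $0/1$ matrix. Stacking $\bar Z$ on $I$ gives a trapdoor. The maps $w\mapsto\bar Bw$ form a universal hash family. By the leftover hash lemma, a planted matrix is therefore within total variation distance $n2^{-n}$ of uniform.

In each of the next three experiments we draw uniform $u$ and $t^*\in\{0,1\}^\ell$. We give the learner $T$ samples, and draw one configuration from the circuit it outputs. We \emph{win} if no training sample has tag $t^*$, the new configuration has tag $t^*$, and the pair $(x,x')$ computed from it is a signature of $t^*$.

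\myparagraph{Experiment 0}
All matrices of the key are planted. A master cover exists, so Lemma~\ref{lem:reduce} and Theorem~\ref{thm:general}(b) give $P\in\Class(3,m,\beta)$ with $P\approx_{O(\delta)}W\Ext$. The samples come from $P$.

By Theorem~\ref{thm:general}(a), each $W_t$ has total weight $e^{\pm O(\delta)}$, so each tag has probability at most $2\cdot2^{-\ell}$ under $P$. Fix the key and the training samples. By Lemma~\ref{lem:valid} and $T2^{-\ell}\le1/n$, a draw from $P$ yields a signature of an unseen tag with probability $1-o(1)$. A circuit within distance $1-\epsilon$ of $P$ does so with probability at least $\epsilon-o(1)$. Since $t^*$ is independent of everything else, we win with probability at least $\epsilon^22^{-\ell}/2$.

\myparagraph{Experiment 1}
Generate each training sample as follows. Draw a uniform tag $t$, and abort if $t=t^*$. Otherwise choose $a$ with $t_a\ne t_a^*$, and use the trapdoor of $B_{a,t_a}$ to obtain a cover for $t$. Sample from $W_t$ by Lemma~\ref{lem:reduce} and Theorem~\ref{thm:general}(a), and extend the sample by $\Ext$.

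On $\{t\ne t^*\}$ the resulting law is $\approx_{O(\delta)}W\Ext\approx_{O(\delta)}P$, and a training tag $t^*$ loses in both experiments. So the winning probability changes by $O(T\delta)=o(2^{-\ell})$.

\myparagraph{Experiment 2}
Experiment 1 does not use the trapdoors of the matrices in $B^*=[B_0\mid B_{1,t_1^*}\mid\dots\mid B_{\ell,t_\ell^*}]$. Replace $B^*$ by a uniform matrix. The winning probability changes by at most $(\ell+1)n2^{-n}$, so it remains at least $\epsilon^22^{-\ell}/3$. This experiment runs in polynomial time.

\medskip
Now suppose we are given a uniform matrix $[H\mid B'\mid u']$ over $\Z_Q$, where $H$ is square and $B'$ has $(\ell+1)D_0$ columns. With probability at least $1/2$, $H$ is invertible. In that case $B^*=H^{-1}B'$ and $u=H^{-1}u'$ are uniform, and we run Experiment 2 with them. On a win, $x$ is supported on the columns of $B^*$. Restricting it to these columns gives
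\[
Hx'+B'x-u'\equiv0\pmod Q .
\]
So $(x',x,-1)$ is a nonzero kernel vector of norm at most $Q/n$, found with inverse polynomial probability. The theorem follows from the result on short integer solutions with $b=Q/n$. \qed

\myparagraph{Remarks}
The proof is unchanged if the learner is also given $W$, the pool and $\Ext$. Thus the problem stays hard for a learner that can evaluate the probability of every configuration up to a factor $1+o(1)$. The theorem concerns learners whose output can be sampled, and says nothing about density evaluation alone. The hard networks have some nodes of large out-degree, such as the challenge bits. Whether one can learn to sample positive networks of bounded total degree remains open.

\section{Greedy Algorithm for Two Parents}

Theorem~\ref{thm:general} hides the order among competing ways of eliminating variables that have three neighbors. With two neighbors there is no such competition. For a set $S$ of variables, $v\in S$, and $B\subseteq S\setminus\{v\}$ with $|B|\le2$, define
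\[
\Delta_S(v,B)=\max_{Z\subseteq S\setminus(B\cup\{v\}),\ |Z|\le2}\ \max_x\ \big|P(x_v\mid x_B,x_Z)-P(x_v\mid x_B)\big| .
\]
Algorithm~\ref{alg:greedy} is a minimum-degree elimination rule of the kind used in~\cite{SWU21}. Its analysis follows the confluence of series-parallel reductions~\cite{Duffin65}.

\begin{algorithm}[h]
\caption{Greedy backward elimination}\label{alg:greedy}
\begin{algorithmic}
\STATE $S\leftarrow\{1,\dots,p\}$
\WHILE{$S\neq\emptyset$}
\STATE Choose $(v,B)$ minimizing $\Delta_S(v,B)$; set $\pa(v)\leftarrow B$ and $S\leftarrow S\setminus\{v\}$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Two Parents]\label{thm:two}
Let $P$ be a $\gamma$-positive network of in-degree at most two, with alphabets of size at most $m$. Given the exact marginals on five variables, Algorithm~\ref{alg:greedy} returns a DAG of in-degree at most two over which $P$ factorizes. If all nonzero values of $\Delta$ are at least $\tau$, the same holds with probability $0.99$ when the marginals are estimated from $O(\gamma^{-4}\tau^{-2}\log(mp))$ samples.
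\end{theorem}

\begin{proof}
Let $\partial_S(v)$ be the neighborhood of $v$ in the undirected Markov graph of the marginal $P_S$. By positivity, $X_v$ is independent of the rest of $S$ given $X_B$ exactly when $B\supseteq\partial_S(v)$. Call $v$ \emph{removable} from $S$ if $|\partial_S(v)|\le2$. Call $S$ \emph{reducible} if it can be emptied by successive removals. This is equivalent to $P_S$ being a network of in-degree at most two.

Summing out $v$ changes only the factors that contain $v$. So $\partial_{S\setminus v}(u)\subseteq\partial_S(u)$ if $u$ and $v$ are not adjacent, and $\partial_{S\setminus v}(u)\subseteq(\partial_S(u)\cup\partial_S(v))\setminus\{u,v\}$ if they are. In both cases, if $u$ and $v$ are removable, then each stays removable after the other is removed.

We claim that if $S$ is reducible and $v$ is removable, then $S\setminus v$ is reducible. Let $u$ be the first vertex of a sequence that empties $S$, and assume $u\ne v$. Then $v$ is removable from the reducible set $S\setminus u$, so $S\setminus\{u,v\}$ is reducible by induction on $|S|$. Since $u$ is removable from $S\setminus v$, the claim follows.

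If $S$ is reducible, the minimum of $\Delta_S$ is zero. Suppose $\Delta_S(v,B)=0$, and let $P'=P_{S\setminus v}\cdot P(x_v\mid x_B)$. Then $P'$ and $P_S$ agree on all triples of variables, and $\log P_S$ is a sum of functions of triples. Hence
\[
\mathrm{KL}(P'\,\|\,P_S)=H(P_S)-H(P')=-\mathrm{KL}(P_S\,\|\,P'),
\]
where $H$ is entropy. So $P'=P_S$. Every step therefore splits off an exact conditional law and leaves a reducible set.

Finally, every conditioning event has probability at least $\gamma^4$. By Chernoff and union bounds, the stated number of samples estimates all the conditional probabilities within $\tau/5$. An empirical minimizer then has $\Delta_S\le4\tau/5$, and so $\Delta_S=0$.
\end{proof}

\small
\normalsize

\appendix
\section{Auxiliary Lemma for Theorem~\ref{thm:general}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Call a pairwise function an edge. Parallel edges are multiplied together, and constant edges may be added freely. A \emph{move} passes in either direction between two networks $\Phi_+$ and $\Phi_-=\sum_y\Phi_+$, where $y$ is a hidden variable with at most three neighbors. Inserted variables are always new. We have $\Phi_+=\Phi_-\,k_y$, where the conditional law $k_y$ of $y$ given its neighbors has the form~\eqref{eq:logistic}.

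Consider a sequence of moves from $\Phi$ to $\Phi'$ that removes all of $h$ and inserts all of $h'$. Let $K$ be the product of the $k_y$ over the insertions, and $K^*$ the product over the removals. Then $\Phi K=\Phi'K^*$. Read forwards, $K$ draws each inserted variable from neighbors that are already present. Read backwards, $K^*$ does the same for the removed variables. So it suffices to find a bounded sequence of moves, with bounded entries, apart from one step that changes the network by a factor $e^{\pm O(\eta)}$.

\myparagraph{Bundling}
Let $z$ be hidden, with edges $F_1(a_1,z),\dots,F_k(a_k,z)$ and possibly others. We insert variables $y_1,\dots,y_k$, where $y_j$ ranges over the values of $(a_1,\dots,a_j)$. Start with $H_0=1$ and an empty tuple $y_0$. At step $j$ put
\[
H_j(\cdot,z)=U^{-1}\big[H_{j-1}(\cdot,z)\otimes F_j(\cdot,z)\big],
\]
and replace $H_{j-1}(y_{j-1},z)F_j(a_j,z)$ by $U\big((y_{j-1},a_j),y_j\big)\,H_j(y_j,z)$.

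Here $U$ is coordinatewise noise as in Theorem~\ref{thm:general}. Its rate is a constant small enough that every $H_j$ is bounded away from zero. As $U$ acts coordinatewise, it splits into an edge $y_{j-1}y_j$ and an edge $a_jy_j$. So each step is a move, with neighbors $y_{j-1},a_j,z$. At the end, the $k$ edges at $z$ have been replaced by the single edge $H_k(y_k,z)$.

\myparagraph{Merging}
Let $z$ and $z'$ be hidden. Bundle the edges at $z$ other than $zz'$, ending in a variable $y$. Do the same at $z'$, ending in $y'$. Remove $z$ and then $z'$; each has at most two neighbors at that time. Insert one variable $z''$ that ranges over pairs $(z,z')$ and carries their former functions. Its neighbors are $y$ and $y'$, and the edge $zz'$ has become unary. Now reverse both bundlings. The net effect is to merge $z$ and $z'$ into one variable.

\myparagraph{Normal form}
Merge all hidden variables of $\Phi$ into one variable $z$. If there are none, insert a fair bit as $z$. Join $z$ to every terminal, bundle these edges in a fixed order, and remove $z$. The result is $G(b,y)\,T(y_k)$, where $G$ is the product of the noise edges and $T$ is bounded above and below by positive constants. (With no terminals, it is just a constant $T$.)

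Do the same for $\Phi'$, with the same noise rate in this last bundling, to obtain $G(b,y)\,T'(y_k)$. The values of $\Phi$ and $\Phi'$ are $\mathbf UT$ and $\mathbf UT'$, where $\mathbf U$ is a tensor product of powers of the noise channel. Its inverse is bounded, so $\|T-T'\|_\infty=O(\eta)$ and $T\approx_{O(\eta)}T'$. Go from $\Phi$ to its normal form, replace $T$ by $T'$, and reverse the moves made for $\Phi'$.

The number of moves is bounded, and each noise rate depends only on the bounds before it. So all entries and alphabets are bounded. The alphabets are products of the given ones, so their sizes are powers of two.
\end{proof}

\section{Auxiliary Lemmas for Theorem~\ref{thm:main}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
We build a system of equations, each saying that a sum of one to three variables equals a formal symbol $c$. Its first $D$ variables are $w_1,\dots,w_D$, and $A_v$ is its matrix. The relation $x=y+z$ is imposed by $x+\bar x=c$ and $\bar x+y+z=c$, with $\bar x$ new. The relation $x=y$ is imposed in the same way. The equations $o=c$ and $o+o'=c$ provide constants $o=c$ and $o'=0$.

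A \emph{half adder} on $a,b$ has new variables $y_{10},y_{01},y_{11},s$ and the relations
\[
a=y_{10}+y_{11},\qquad b=y_{01}+y_{11},\qquad s=y_{10}+y_{01}.
\]
The identity $a+b=s+2y_{11}$ is an integer combination of these. When $c=1$, they have a $0/1$ solution for all bits $a,b$.

Take the entries of $B$ and $v$ in $[0,Q)$. For each $k\in[n]$, introduce enough new bits $\kappa_j$ to represent any integer up to $D$, and consider
\begin{equation}\label{eq:row}
\textstyle\sum_iB_{ki}w_i=v_k\,o+Q\sum_j2^j\kappa_j .
\end{equation}
Expand the coefficients in binary, so that each side is a sum of variables weighted by powers of two. Working from low weights to high, apply half adders to pairs of terms of equal weight until each side has at most one term of each weight. The number of terms never changes, so this takes polynomially many steps. Equate the terms of equal weight on the two sides, using $o'$ for a missing term. Finally, give each occurrence of a variable its own copy, and tie the copies together by a chain of equalities. Each variable now occurs in at most three equations.

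A $0/1$ solution of $Bw\equiv v$ extends to a $0/1$ solution with $c=1$, by evaluating the quotients and the adders. Also, \eqref{eq:row} is an integer combination of the equations. So the linear form $(Bw)_k-v_kc$ is a combination modulo $Q$ of the forms $(A_v\tilde w)_j-c$. Its coefficients, which linear algebra finds, form row $k$ of $\Lambda_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Counted with multiplicity, a leaf occurs once in a tree factor, at most three times in doubling factors, at most three times in row factors, and at most twice in anchor and lock factors. Any other spin occurs in at most three factors. So the product of the factors consumed by a step of a sweep is a trigonometric polynomial in $\sigma$ of degree at most $9\cdot400<\mu$. By~\eqref{eq:quad}, substituting $\sigma'+c(i)\alpha_l$ in all of them preserves the sum exactly.

The exception for anchors moves the argument of at most one factor by at most $\alpha_0=1/q$. Since $\log\phi$ is Lipschitz, the step is $O(1/q)$-accurate. Deletions are exact.

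After the sweep of column $i$, every factor touching $i$ has its original form, with twins in place of the spins of $i$ and with offset zero. In tree factors the shifts cancel. In doubling factors they cancel because $2\alpha_l=\alpha_{l+1}$ and $\alpha_L=1$. In row factors the shift cancels the offset, because $c(i)=c(j)$. Anchor factors keep their form by definition.

Distinct columns of a cover share no row, and hence no factor. So their sweeps apply one after another. Afterwards the challenges occur only in gate factors, because every row was met. We can then delete the gates in reverse topological order, then the readings, then the spins and twins from the leaves upwards, and last the tag. For a master cover, all these rewrites are in the pool.

For a cover for $t$, apply the same procedure to $W_t$. The lock factors of the chosen columns are constants in $W_t$, so they do not affect the argument.
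\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Put $\eta=1/50$. If all blocks are good, then in polynomial time we can estimate every active target within $\eta$ from the readings, and every phase within $\eta$ from the spins. On other inputs the maps may return anything within the same time bound.

We use the following observation. An integer $\zeta$ modulo $q$ can be recovered from estimates of $\alpha_l\zeta$, $0\le l<L$, whose errors are less than $1/4$. Indeed $\alpha_L\zeta\equiv0$, and given $\alpha_{l+1}\zeta$, the two candidates for $\alpha_l\zeta$ differ by $1/2$.

\myparagraph{Reference phases}
Set $\psi_{i,L}=\hat\psi_{i,L}=0$. For $l=L-1,\dots,0$, choose $\hat\psi_{i,l}$ so that $2\hat\psi_{i,l}-\hat\psi_{i,l+1}$ equals the estimated doubling target. The differences $\xi_l=\psi_{i,l}-\hat\psi_{i,l}$ satisfy $\xi_L=0$ and $\|2\xi_l-\xi_{l+1}\|\le\eta$. If $\xi_{l+1}$ is within $\eta$ of an angle $a$, then $2\xi_l$ is within $2\eta$ of $a$, so $\xi_l$ is within $\eta$ of one of the two halves of $a$. By downward induction there is an integer $\zeta_i$ with
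\[
\|\psi_{i,l}-\hat\psi_{i,l}-\alpha_l\zeta_i\|\le\eta\qquad\text{for all }l .
\]
By the observation, $\zeta_i$ modulo $q$ can be computed from the spins and readings.

\myparagraph{Centering}
We compute an integer $o_i$ from the tag and readings alone. If $i$ is locked, the lock probes estimate each $\alpha_l\zeta_i$ within $2\eta$, and we take $o_i\equiv\zeta_i\pmod q$. Otherwise the anchor estimates $\zeta_i/q$ within $2\eta$, and we take $o_i$ with $\|(\zeta_i-o_i)/q\|\le2\eta+1/q$. Let $\hat z_i$ be the residue of $\zeta_i-o_i$ modulo $q$ of least absolute value. Then $|\hat z_i|\le q/25+1$, and $\hat z_i=0$ if $i$ is locked.

\myparagraph{Rows}
Subtract $\sum_{i\in j}(\hat\psi_{i,l}+\alpha_lo_i)$ from the estimated target of the row probe $(j,l)$. This uses only the tag and readings, and the result is within $4\eta<1/4$ of $\alpha_l\big((A\hat z)_j-c(j)\big)$. The observation recovers $(A\hat z)_j-c(j)$ modulo $q$. Its absolute value is at most $3q/25+4<q/2$, so it is recovered exactly. This is $\hat r_j$.
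\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
We first show that each tree satisfies
\begin{equation}\label{eq:small}
\Pr\big[|Y|<M^{-0.11}/3\big]=O(M^{-1/20}).
\end{equation}
The increments along the edges are independent, with law $f$. Let $h_1=h/10$ and $k=h-h_1$. Write $MY=\sum_v\ee(\sigma_v)Y_v$, where $v$ ranges over depth $h_1$, and $Y_v$ is the sum of $\ee(\sigma-\sigma_v)$ over the descendants of $v$ at depth $h$. The $Y_v$ are independent of each other and of the spins down to depth $h_1$. We have $\E Y_v=(2\lambda)^k$ and
\[
\E|Y_v|^2=2^k\Big(1+\sum_{j=1}^k2^{j-1}\lambda^{2j}\Big)\le\frac{(2\lambda)^{2k}}{1-1/(2\lambda^2)}\le3(2\lambda)^{2k}.
\]
By the Paley--Zygmund inequality, $|Y_v|\ge(2\lambda)^k/2$ with probability at least $1/12$.

Since $\phi\ge1/400$, the increment into $v$ can be generated so that with probability $1/400$ it is uniform on $\Grid$. In that case $\ee(\sigma_v)$ carries an independent fair sign. So, except with probability $\exp(-\Omega(2^{h_1}))$, there are $\Omega(2^{h_1})$ terms that have fair signs and modulus at least $(2\lambda)^k/2$. Condition on everything except these signs. Either the real parts or the imaginary parts of half of these terms exceed $(2\lambda)^k/3$ in absolute value. The Littlewood--Offord inequality~\cite{Erdos45} gives
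\[
\Pr\big[|MY|<(2\lambda)^k/3\big]=O(2^{-h_1/2}).
\]
As $(2\lambda)^k/M=\lambda^k2^{-h_1}\ge M^{-0.11}$, this proves~\eqref{eq:small}.

Now condition on all spins down to depth $h$, and assume $|Y|\ge M^{-0.11}/3$ for every tree. Consider an active probe with $j\le3$ phases, and let $\bar R$ be the average of $\ee(R)$ over its readings. If $s_1,s_2,s_3$ are distinct, the leaves used by a reading lie below distinct spins at depth $h$, even when a tree is used twice. Such triples form a fraction $1-O(1/M)$ of all triples. Therefore
\[
\E\bar R=\lambda^{1+2hj}\Big(\prod|Y|\Big)\,\ee(\text{target})+O(1/M),
\]
where the product runs over the $j$ phases. The main term has modulus $\Omega(M^{-0.06-0.33})=\Omega(M^{-0.39})$.

Readings whose triples have no entry in common are conditionally independent, so $\bar R$ has variance $O(1/M)$. By Chebyshev's inequality, $|\bar R-\E\bar R|\le M^{-0.45}$ except with probability $O(M^{-0.1})$. In that case $\bar R$ has modulus at least $1/M$ and angle within $o(1)$ of the target. A union bound completes the proof.
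\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Use the sampler of Theorem~\ref{thm:general}(a) for the reduction given by the master cover. Its law is $\approx_{o(1)}W$. It first draws the tag, the trees and the readings, with twins on the cover and with all offsets zero. It then runs the noisy circuits, and finally undoes the sweeps.

\myparagraph{All blocks are good}
Undoing the sweeps of a block uses only that block's variables, its challenge bit, and fresh randomness. Suppose this were done with a fixed bit $b$ in place of the challenge. By Theorem~\ref{thm:general}(a), applied to the block alone with the tag and $b$ fixed, the result would have a law within a factor $e^{\pm o(1)}$ of the law in Lemma~\ref{lem:probe}. The actual run coincides with one of the two runs $b=0,1$. So its failure probability is at most the sum of theirs. Summing over the blocks, all of them are good except with probability $O(N_0M^{-1/20})=O(1/n)$.

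\myparagraph{The challenges track their targets}
Fix the tag and the readings, and hence $\tau_k$. Let $X_s=\sum_{s'\le s}c_{k,s'}-s\tau_k/S$. Its increments are at most $1$ in absolute value. If $X_{s-1}<0$, the conditional mean of the next increment is at least $0.9-1/2>0$. Otherwise it is at most $0.1-1/4<0$. Hence $\E X_s^2\le\E X_{s-1}^2+1$, and so $\E X_S^2\le S$. With probability at least $1-1/n$ we therefore have $|\sum_sc_{k,s}-\tau_k|\le n\sqrt S$ for every $k$.

\medskip
On these two events, Lemma~\ref{lem:decode}, identity~\eqref{eq:lambda} and the choice of $\tau_k$ give
\[
\|x'\|_\infty\le g(1+n\sqrt S)\le10nQ/\sqrt S=5Q/n^2 .
\]
Also $\|x\|_2\le\sqrt D\,nSq\le4n^8q\le4Q/n^2$, and $x$ vanishes on the columns of $B_{a,b}$ whenever $b\ne t_a$. For large $n$ it follows that $\|(x,x',1)\|_2\le Q/n$, so $(x,x')$ is a signature of the tag.
\end{proof}

\end{document}
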